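# Optimization based nonoverlapping domain decomposition with local interface norms: sharp algebraic and geometric convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze Du's sequential and parallel optimization based algorithms for the Poisson equation with a square integrable source. The domain is split into finitely many Lipschitz subdomains, and cross points are allowed. When the Dirichlet and Neumann jumps are measured in $L^2$, the $H^1$ error after $n$ steps is $o(n^{-1/4})$ for every initial guess with $L^2$ fluxes, and this rate is sharp on every partition. When the jump of the tangential gradient is also measured in $L^2$, with any positive weight, convergence is geometric from every initial guess with $H^1$ traces and $L^2$ fluxes. For Lagrange elements of fixed degree on quasi-uniform meshes, the geometric rate is independent of the mesh size. For uniformly Lipschitz subdomains of comparable size, a two-level variant has a rate that is also independent of the number of subdomains, with no logarithmic factor.

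**Key words.** domain decomposition, least squares, cross points, layer potentials, finite element, coarse space

**AMS subject classifications.** 65N55, 65N30, 65K10, 35J25

## 1. Introduction

Nonoverlapping domain decomposition methods solve a boundary value problem through repeated solves on disjoint subdomains that exchange interface data [24]. One way to derive such a method is to minimize the mismatch of these data [9, 14]. The norm used for the mismatch determines both the cost of a step and the speed of convergence. Norms given by ordinary surface integrals are the easiest to implement. We show that they suffice for geometric convergence, even at cross points.

Our model problem is

$$-\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma=\partial\Omega. \tag{1.1}$$

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded Lipschitz domain and $f\in L^2(\Omega)$. The subdomains $\Omega_1,\dots,\Omega_N$, $N\ge 2$, are disjoint connected Lipschitz domains with $\overline\Omega=\bigcup_i\overline\Omega_i$. Let $\Gamma_{ij}=\partial\Omega_i\cap\partial\Omega_j$. For subdomain solutions $u_i$ with outward fluxes $g_i$, we consider

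$$J=\sum_{i<j}\int_{\Gamma_{ij}}\Big(\delta|u_i-u_j|^2+\kappa|\nabla_\tau u_i-\nabla_\tau u_j|^2+|g_i+g_j|^2\Big)\,d\sigma, \tag{1.2}$$

where $\delta>0$, $\kappa\ge0$, and $\nabla_\tau$ is the tangential gradient.

Du [9] introduced sequential and parallel algorithms for functionals of this kind on two subdomains, and reduced the convergence of the sequential one to an operator criterion [9, Theorem 3.2]. Three of his four choices of norms recover Dirichlet–Neumann or Robin iterations. The fourth is (1.2) with $\kappa=0$, and it gives his new algorithm. He proved its convergence, without a rate, assuming that the flux errors are square integrable [9, Corollary 3.7]. His geometric rates for the continuous problem require nonlocal norms. He left many subdomains and coarse spaces for later study. We improve these results as follows.

1. For $\kappa=0$ and any partition, the $H^1$ error is $o(n^{-1/4})$ whenever the initial fluxes are in $L^2$. No partition admits a better rate for all such initial guesses (Theorem 3.2). In Du's two-subdomain setting, the sequential algorithm converges from every initial guess of finite energy, so his regularity assumption can be dropped (Theorem 3.3).
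2. For all $\delta,\kappa>0$ and any partition, convergence is geometric from every initial guess with $H^1$ traces and $L^2$ fluxes (Theorem 3.1). On quasi-uniform meshes, the rate is independent of the mesh size $h$ (Theorem 4.3).
3. These rates also hold for the parallel algorithm (Theorem 5.1). For uniformly Lipschitz subdomains of diameter comparable to $H$, a two-level variant has a rate independent of $h$, $H$, and $N$ (Theorem 5.4).

The effect of $\kappa$ is visible on two half-spaces. One subdomain solve multiplies an error mode of frequency $s$ by

$$\frac{\delta+(\kappa-1)s^2}{\delta+(\kappa+1)s^2}.$$

As $s\to\infty$, the modulus of this factor tends to one only if $\kappa=0$. For general partitions, a singular integral estimate replaces this computation.

The closest earlier results concern Robin-type methods, which go back to Lions [18] and are surveyed in [22]. With one optimized scalar parameter, the convergence factor is $1-O(h^{1/2})$ [11]. Geometric convergence was obtained with nonlocal impedance operators in the absence of junctions [8]. For general partitions, Claeys and Parolin [6] obtain a mesh independent rate with nonlocal impedances and an exchange operator that requires a solve on the whole skeleton. Local methods are known with mesh independent rates for two subdomains [5], and with geometric rates for a symmetric cross point configuration [4]. We know of no earlier nonoverlapping iteration that uses only local interface operators and exchange between neighbors and is proved to converge geometrically on every Lipschitz partition.

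Among two-level methods, the standard FETI and Neumann–Neumann bounds contain the factor $(1+\log(H/h))^2$ [24]. Smith's vertex space method [23] avoids logarithms by solving additional overlapping interface problems, which our method does not need.

Several ingredients are borrowed. Gradient jumps appear in the least-squares Trefftz method of Monk and Wang [20], where they control the $L^2$ error in the domain. Layer potential estimates for transmission across one Lipschitz interface go back to [10]. The use of Ritt's resolvent condition follows the treatment of alternating projections in [2]. Our discrete fluxes resemble the auxiliary variables of [12], and our coarse term is modeled on the discrete negative norm of [3].

Section 2 sets up the problem and proves the main interface estimate. Sections 3 and 4 treat the continuous and discrete algorithms. Section 5 treats the parallel and two-level algorithms, and section 6 comments on the scope of the results.

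## 2. The optimization problem and an interface estimate

We write $(\cdot,\cdot)_S$ and $\|\cdot\|_S$ for the $L^2$ inner product and norm on a domain or surface $S$. Let

$$\Gamma_i=\partial\Omega_i\cap\Gamma,\qquad \Sigma_i=\partial\Omega_i\setminus\Gamma,\qquad \Sigma=\bigcup_i\Sigma_i .$$

A Lipschitz domain has a tangent half-space at almost every boundary point. Hence, up to null sets, $\Sigma_i$ is the disjoint union of the $\Gamma_{ij}$, $j\ne i$, and the outward normals satisfy $\nu_j=-\nu_i$ on $\Gamma_{ij}$. On $\Gamma_{ij}$ with $i<j$, we set

$$\nu=\nu_i,\qquad [w]=w_i-w_j,\qquad [\nabla_\tau w]=\nabla_\tau w_i-\nabla_\tau w_j,\qquad [g]=g_i+g_j .$$

Let $H=\max_i\operatorname{diam}\Omega_i$. The *shape constant* is a common bound for the ratios $H/\operatorname{diam}\Omega_i$ and for the Lipschitz characters of the $\Omega_i$ scaled to unit diameter. Constants $C,c>0$ depend only on $\Omega$ and the shape constant. Constants $C_*,c_*>0$ may also depend on the partition, $\delta$, and $\kappa$. For example,

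$$\|v\|_{\partial\Omega_i}^2\le C\big(H^{-1}\|v\|_{\Omega_i}^2+H\|\nabla v\|_{\Omega_i}^2\big),\qquad v\in H^1(\Omega_i). \tag{2.1}$$

Let $V_i=\{v\in H^1(\Omega_i):v=0\text{ a.e. on }\Gamma_i\}$ and $V=\prod_iV_i$. Let $W\subset V$ consist of the tuples whose traces lie in $H^1(\partial\Omega_i)$ for every $i$. For such tuples, $\nabla_\tau w_i=0$ a.e. on $\Gamma_i$. We regard $w\in V$ as a function on $\mathbb R^d$ that vanishes outside $\Omega$. Its piecewise gradient is $\nabla_bw$, and its piecewise $H^1$ norm is $\|w\|_1$. We put

$$a_i(w,v)=(\nabla w,\nabla v)_{\Omega_i},\qquad a=\sum_ia_i,\qquad E(w)=a(w,w).$$

With superscripts denoting vector components, integration by parts gives the following identities of distributions on $\mathbb R^d$:

$$\nabla w=\nabla_bw-\alpha\sigma,\qquad \alpha=[w]\nu\qquad(w\in V), \tag{2.2}$$

$$\partial_k(\nabla_bw)^l-\partial_l(\nabla_bw)^k=\beta^{kl}\sigma,\qquad \beta^{kl}=\nu^l[\nabla_\tau w]^k-\nu^k[\nabla_\tau w]^l\qquad(w\in W). \tag{2.3}$$

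Here $\sigma$ is surface measure on $\Sigma$. In particular, $[w]=0$ and $[\nabla_\tau w]=0$ for $w\in W\cap H_0^1(\Omega)$. By (2.2), $E(w)=0$ and $[w]=0$ together imply $w=0$. The usual compactness argument therefore gives

$$\|w\|_1\le C_*\big(E(w)^{1/2}+\|[w]\|_\Sigma\big),\qquad w\in V. \tag{2.4}$$

A pair $(u_i,g_i)\in V_i\times L^2(\Sigma_i)$ is *admissible* if

$$a_i(u_i,v)=(f,v)_{\Omega_i}+(g_i,v)_{\Sigma_i}\qquad\forall v\in V_i \tag{2.5}$$

and, when $\kappa>0$, the trace of $u_i$ lies in $H^1(\partial\Omega_i)$. We minimize $J(x)$ over tuples $x=(u_i,g_i)_i$ of admissible pairs.

Let $G_i$ be the space of admissible pairs for $f=0$. We give $G=\bigoplus_iG_i$ the inner product $(\cdot,\cdot)$ with norm

$$\|x\|^2=\sum_i\big(\delta\|w_i\|_{\Sigma_i}^2+\kappa\|\nabla_\tau w_i\|_{\Sigma_i}^2+\|g_i\|_{\Sigma_i}^2\big),\qquad x=(w,g).$$

Clearly $J(x)\le2\|x\|^2$. Testing with $w_i$ gives

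$$E(w)=\sum_{i<j}\big\{([g],w_i)_{\Gamma_{ij}}-(g_j,[w])_{\Gamma_{ij}}\big\}\le\delta^{-1/2}J(x)^{1/2}\|x\|. \tag{2.6}$$

By (2.4) and (2.6), $\|w\|_1\le C_*\|x\|$, so $G$ is a Hilbert space. Moreover, $J(x)=0$ implies $w=0$, and then $g=0$ by (2.5).

We use two results from potential theory. Let $D$ be a bounded Lipschitz domain of diameter $\ell$, let $\mathcal N$ be its nontangential maximal operator, and let $\Phi$ be the fundamental solution of $-\Delta$. Set

$$|X|_{1/2,D}^2=\int_D\int_D\frac{|X(s)-X(t)|^2}{|s-t|^{d+1}}\,ds\,dt,\qquad \|w\|_{3/2,D}=\|w\|_{H^1(D)}+|\nabla w|_{1/2,D}.$$

The constants in both results depend only on the Lipschitz character of $D/\ell$.

- **(R1)** [15, 16, 26] Let $w\in H^1(D)$ be harmonic. If one of $\|\nabla_\tau w\|_{\partial D}$, $\|\partial_\nu w\|_{\partial D}$, $\|\mathcal N(\nabla w)\|_{\partial D}$, $|\nabla w|_{1/2,D}$ is finite, then all four are. They become equivalent after $\ell^{-1/2}\|\nabla w\|_D$ is added to each.
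- **(R2)** [7, 26] For $\rho\in L^2(\partial D)$, the single layer potential $\mathcal L\rho=\Phi*(\rho\sigma)$ has its trace in $H^1(\partial D)$, and $\|\nabla_\tau\mathcal L\rho\|_{\partial D}\le C\|\rho\|_{\partial D}$.

For $x=(w,g)$ with $w\in W$, define

$$|x|_\nabla^2=\sum_i\big(\|\nabla_\tau w_i\|_{\Sigma_i}^2+\|g_i\|_{\Sigma_i}^2\big)+H^{-1}E(w).$$

If also $x\in G$, then (R1) gives

$$c|x|_\nabla^2\le\sum_i|\nabla w_i|_{1/2,\Omega_i}^2+H^{-1}E(w)\le C|x|_\nabla^2,\qquad \sum_i\|\mathcal N(\nabla w_i)\|_{\partial\Omega_i}^2\le C|x|_\nabla^2. \tag{2.7}$$

The solution $u$ of (1.1) is always admissible. Indeed, $\Phi*f\in H^2_{\rm loc}$, so $u-\Phi*f$ is harmonic in $\Omega$ with trace in $H^1(\Gamma)$. Applying (R1) first in $\Omega$ and then in $\Omega_i$ shows that $u|_{\Omega_i}$ has an $H^1$ trace and an $L^2$ flux. The resulting tuple $x^*$ has $J(x^*)=0$, by (2.2), (2.3), and the weak form of (1.1). It is thus the unique minimizer of $J$.

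The next lemma is our main estimate. The idea is that the jumps determine both the divergence and the curl of the piecewise gradient, so no special analysis is needed at cross points. Let $p=2d/(d+1)$, and note that $p>1$.

**Lemma 2.1.** *Let $U\in W$, $\mu\in L^2(\Sigma)$, and $F\in L^2(\Omega)$. Suppose that $w\in U+H_0^1(\Omega)$ satisfies*

$$a(w,v)=(\mu,v)_\Sigma+(F,v)_\Omega\qquad\forall v\in H_0^1(\Omega).$$

*Then, with $\rho_0=|\mu|+|[U]|+|[\nabla_\tau U]|$,*

$$\max_j\|w_j\|_{3/2,\Omega_j}\le C\Theta,\qquad \Theta=\sum_i\|\rho_0\|_{\Sigma_i}+\|F\|_{L^p(\Omega)}.$$

*Proof.* Fix a ball $B\supset\overline\Omega$ and put $\Omega_0=B\setminus\overline\Omega$. On disconnected sets we apply (R1) to each component.

We first estimate potentials. Let $\rho\in L^2(\partial\Omega_i)$. A bounded number of Lipschitz graphs cover $\partial\Omega_i$, so the trace theorem gives

$$\|\mathcal L\rho\|_{H^1(B)}\le C\|\rho\sigma\|_{H^{-1}(\mathbb R^d)}\le C\|\rho\|_{\partial\Omega_i}.$$

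We also have

$$|\nabla\mathcal L\rho|_{1/2,\Omega_i}+|\nabla\mathcal L\rho|_{1/2,\mathbb R^d\setminus\overline\Omega_i}\le C\|\rho\|_{\partial\Omega_i}.$$

Both sides of this inequality scale alike, so to prove it we may assume that $\Omega_i$ has unit diameter and contains the origin. By (R1), (R2), and the preceding $H^1$ estimate, $\nabla\mathcal L\rho$ is bounded in $H^{1/2}$ on either side of $\partial\Omega_i$ within the ball of radius 4. For $|s|\ge2$ and $m=1,2$, we have $|\nabla^m\mathcal L\rho(s)|\le C|s|^{2-d-m}\|\rho\|_{\partial\Omega_i}$. A smooth cutoff and the Sobolev inequality $|X|_{1/2,\mathbb R^d}\le C\|\nabla X\|_{L^p}$ bound the remaining part.

Each $\Omega_j$ either equals $\Omega_i$ or lies in its exterior. Splitting a density $\rho\in L^2(\Sigma)$ among the $\Sigma_i$, we obtain

$$\|\mathcal L\rho\|_{3/2,\Omega_j}\le C\sum_i\|\rho\|_{\Sigma_i},\qquad j=0,\dots,N. \tag{2.8}$$

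The Calderón–Zygmund inequality and the embedding $W^{2,p}(B)\subset H^{3/2}(B)$ give

$$\|\Phi*F\|_{3/2,B}\le C\|F\|_{L^p(\Omega)}. \tag{2.9}$$

Now let $X=\nabla_bU$ and define

$$z=U+\Phi*(\operatorname{div}X+\mu\sigma+F).$$

Then $z-U\in H^1_{\rm loc}(\mathbb R^d)$. The piecewise gradient $\nabla_bz=X+\nabla(z-U)$ satisfies

$$-\operatorname{div}\nabla_bz=\mu\sigma+F. \tag{2.10}$$

Since $U$ and $X$ have compact support, $U=-\Phi*\Delta U$ and $X=-\Phi*\Delta X$. Inserting (2.2) and (2.3) for $U$, we find

$$z=\mathcal L\mu+\Phi*F+\sum_l\partial_l\mathcal L\alpha^l,\qquad (\nabla_bz)^k=\partial_k(\mathcal L\mu+\Phi*F)+\sum_l\partial_l\mathcal L\beta^{kl}.$$

By (2.8) and (2.9), the first formula bounds $z$ in $L^2(\Omega_j)$, and the second bounds its gradient in $H^{1/2}(\Omega_j)$. Thus $\|z\|_{3/2,\Omega_j}\le C\Theta$ for $j=0,\dots,N$.

It remains to correct the boundary values. The function $z$ is harmonic in $\Omega_0$, so (R1) bounds its exterior trace in $H^1(\Gamma)$ by $C\Theta$. Let $z_0$ be the harmonic extension of that trace to $\Omega$. By (R1) again, $\|z_0\|_{3/2,\Omega}\le C\Theta$.

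Since $z-U\in H^1(B)$ equals $z$ in $\Omega_0$, we have $z-z_0\in U+H_0^1(\Omega)$. Hence $z-z_0-w\in H_0^1(\Omega)$, and this function is harmonic by (2.10). Therefore $w=z-z_0$. $\square$

## 3. Algorithms for the continuous problem

### 3.1. The sequential iteration

For $N=2$, the following is the algorithm of [9, section 3.1] applied to (1.2), up to the order of the two subdomains.

**Sequential algorithm.** Choose an admissible $x^0$. For $n=0,1,\dots$, obtain $x^{n+1}$ by performing these steps for $i=1,\dots,N$ in turn.

*Step 1.* On each $\Gamma_{ij}$, set $\lambda=u_j$ and $\tilde g=-g_j$, using the latest values.

*Step 2.* Replace $(u_i,g_i)$ by the admissible pair that minimizes

$$\delta\|u_i-\lambda\|_{\Sigma_i}^2+\kappa\|\nabla_\tau u_i-\nabla_\tau\lambda\|_{\Sigma_i}^2+\|g_i-\tilde g\|_{\Sigma_i}^2. \tag{3.1}$$

Here $\nabla_\tau\lambda$ is formed separately on each $\Gamma_{ij}$. Step 2 minimizes $J$ with respect to the $i$th pair. It is an orthogonal projection onto a translate of $G_i$, so it has a unique solution.

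### 3.2. The error equation

Define the self-adjoint operator $A$ on $G$ by $(Ax,x)=J(x)$. Then $0\le A\le2I$, and $A$ is injective. Since $J(x)=\|x\|^2$ on each $G_i$, we can write $A=I+L+L^*$ with $L$ strictly lower block triangular. Each $\Gamma_{ij}$ contributes once to $(Lx,y)$, so the Cauchy–Schwarz inequality gives $\|L\|\le1$.

Let $e^n=x^n-x^*$, so that $J(e^n)=J(x^n)$. The optimality conditions for one sweep read $(I+L)e^{n+1}+L^*e^n=0$. With $M=I+L$, we therefore have

$$e^{n+1}=Te^n,\qquad T=I-M^{-1}A,\qquad \|M\|\le2,\qquad M+M^*-A\ge I. \tag{3.2}$$

Sections 3.3–3.5 use no property of the iteration other than (3.2).

### 3.3. A convergence criterion

Put $y^n=e^{n+1}-e^n$. Since $Ae^n=-My^n$,

$$J(e^n)-J(e^{n+1})=((M+M^*-A)y^n,y^n)\ge\|y^n\|^2\ge\tfrac14\|Ae^n\|^2. \tag{3.3}$$

Suppose that, for some $\gamma>0$,

$$J(x)\ge\gamma\operatorname{dist}(x,\ker A)^2\qquad\forall x\in G. \tag{3.4}$$

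We allow a kernel because one can occur in the discrete problem. The spectrum of $A$ then lies in $\{0\}\cup[\gamma,2]$, so $\|Ax\|^2\ge\gamma J(x)$. By (3.3),

$$J(e^{n+1})\le(1-\gamma/4)J(e^n). \tag{3.5}$$

### 3.4. The case $\kappa>0$

Let $x=(w,g)\in G$. Summing (2.5) over $i$ gives $a(w,v)=([g],v)_\Sigma$ for $v\in H_0^1(\Omega)$. Lemma 2.1 applies with $U=w$, $\mu=[g]$, and $F=0$. It gives $\|w_i\|_{3/2,\Omega_i}^2\le C_*J(x)$ for every $i$. By (2.1) and (2.7),

$$\|w\|_1^2+|x|_\nabla^2+\|x\|^2\le C_*J(x). \tag{3.6}$$

In particular, (3.4) holds. Combining (3.5) and (3.6) proves the following theorem.

**Theorem 3.1.** *For every Lipschitz partition and all $\delta,\kappa>0$, there is $\varrho\in(0,1)$ such that, for every admissible $x^0$, the sequential algorithm satisfies*

$$J(x^n)\le\varrho^nJ(x^0),\qquad \|u^n-u\|_1^2+\|x^n-x^*\|^2\le C_*\varrho^nJ(x^0).\qquad\square$$

### 3.5. The case $\kappa=0$

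We use the following theorem [19, 21]. If a bounded operator $T$ satisfies Ritt's condition $\sup_{|\zeta|>1}|\zeta-1|\,\|(\zeta-T)^{-1}\|<\infty$, then $\|T^n\|$ and $n\|(I-T)T^n\|$ are bounded.

Complexify $G$ and let $|\zeta|>1$. Then $\operatorname{Re}(\zeta-1)^{-1}>-1/2$, so (3.2) gives

$$\zeta-T=(\zeta-1)M^{-1}\Big(M+\frac A{\zeta-1}\Big),\qquad \operatorname{Re}\Big(M+\frac A{\zeta-1}\Big)\ge\frac12I.$$

Hence $\|(\zeta-T)^{-1}\|\le4/|\zeta-1|$, and the theorem applies. Since $A=M(I-T)$, we obtain $\|T^m\|\le C_*$ and $\|AT^m\|\le C_*/m$.

The range of $I-T=M^{-1}A$ is dense because $A$ is self-adjoint and injective. The powers $T^n$ are bounded and tend to zero on that range, so $\|e^n\|\to0$. With $m=\lfloor n/2\rfloor$,

$$J(e^n)=(AT^me^{n-m},T^me^{n-m})\le C_*m^{-1}\|e^{n-m}\|^2=o(n^{-1}).$$

By (2.6) and (2.4), $\|u^n-u\|_1=o(n^{-1/4})$.

We next construct slowly converging errors. By (2.4), $a(w,v)+([w],[v])_\Sigma$ is an equivalent inner product on $V$. The map $w\mapsto[w]\in L^2(\Sigma)$ is compact and has infinite rank. The spectral theorem therefore gives arbitrarily large $s$ and corresponding $w\in V$ with

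$$a(w,v)=s([w],[v])_\Sigma\quad\forall v\in V,\qquad \|[w]\|_\Sigma=1/s.$$

Set $g_i=s(w_i-w_j)$ on $\Gamma_{ij}$. Then $e^0=(w,g)$ belongs to $G$, and

$$[g]=0,\qquad E(w)=1/s,\qquad J(e^0)=\delta/s^2,\qquad \|e^0\|\le C_*\quad(s\ge1).$$

Let $w^n$ be the first component of $e^n$. By (3.3), $\|e^n-e^0\|^2\le nJ(e^0)$ and $J(e^n-e^0)\le4J(e^0)$. Thus (2.6) gives

$$E(w^n-w)\le2(n\delta)^{1/2}s^{-2}.$$

For $n=\lfloor s^2/(64\delta)\rfloor$, the right side is at most $1/(4s)$. Consequently, for large $s$,

$$E(w^n)^{1/2}\ge\tfrac12s^{-1/2}\ge c_*n^{-1/4}.$$

The linear maps $e^0\mapsto w^n$ from $G$ to $V$ thus have norm at least $c_*n^{-1/4}$ for infinitely many $n$. The uniform boundedness principle completes the proof of the next result.

**Theorem 3.2.** *Let $\kappa=0$ and $\delta>0$. For every Lipschitz partition and every admissible $x^0$, the sequential algorithm satisfies*

$$\|x^n-x^*\|\to0,\qquad J(x^n)=o(n^{-1}),\qquad \|u^n-u\|_1=o(n^{-1/4}).$$

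*For every such partition and every positive sequence $\varepsilon_n\to0$, some admissible $x^0$ has*

$$\limsup_{n\to\infty}\ \varepsilon_n^{-1}n^{1/4}\|u^n-u\|_1=\infty.\qquad\square$$

### 3.6. Two subdomains and initial guesses of finite energy

We now adopt the setting of [9, section 3.7]. Thus $N=2$, $\kappa=0$, both $\Gamma_i$ have positive measure, and $V_1,V_2$ have the same trace space $\Lambda=H_{00}^{1/2}(\Sigma)$.

The Steklov–Poincaré operators $\mathcal S_i:\Lambda\to\Lambda^*$ map a trace to the flux of its harmonic extension in $V_i$. They are symmetric coercive isomorphisms. Put

$$R_i=\mathcal S_i^{-1},\qquad R=R_1+R_2,\qquad D_i=I+\delta R_i^2.$$

On $L^2(\Sigma)$ these operators are bounded, self-adjoint, positive, and injective. Moreover, $(Rq,q)_\Sigma$ is equivalent to $\|q\|_{\Lambda^*}^2$.

In terms of the flux errors $q_i$, the update on $\Omega_2$ is [9, (3.24)–(3.26)]

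$$D_2q_2=(\delta R_2R_1-I)q_1,\qquad\text{that is,}\qquad q_2=-q_1+\delta D_2^{-1}R_2Rq_1. \tag{3.7}$$

The update on $\Omega_1$ is obtained by exchanging the indices. The second formula defines a bounded map on $\Lambda^*$. So the iteration is defined for every subdomain solution $u_1^0\in V_1$, even if its flux is not in $L^2$.

On $L^2(\Sigma)$, a full sweep acts on $q_1$ by

$$P=D_1^{-1}(\delta R_1R_2-I)D_2^{-1}(\delta R_2R_1-I).$$

This operator is self-adjoint and nonnegative in the equivalent inner product $\langle q,q'\rangle=(D_1q,q')_\Sigma$. Substitute $\delta R_2R_1-I=\delta R_2R-D_2$ and its adjoint, and use $\delta R_2D_2^{-1}R_2=I-D_2^{-1}$. The result is

$$D_1P=I+\delta(R-R_2)^2-\delta RD_2^{-1}R=D_1-\delta RD_2^{-1}R.$$

Hence $Z=I-P$ satisfies $\langle Zq,q\rangle=\delta(D_2^{-1}Rq,Rq)_\Sigma$, which is equivalent to $\|Rq\|_\Sigma^2$. In particular, $Z$ is injective and $0\le Z\le I$. We take its powers with respect to $\langle\cdot,\cdot\rangle$.

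The Heinz–Kato inequality [17] concerns nonnegative self-adjoint operators $A_1,A_2$ on two Hilbert spaces and a bounded map $X$ from the first space to the second. It states that $\|A_2Xq\|\le m\|A_1q\|$ for all $q$ implies $\|A_2^{1/2}Xq\|^2\le m\|X\|\,\|A_1^{1/2}q\|^2$. We apply it to $R$ and $Z^{1/2}$, with $X$ the identity, in both directions. This gives

$$c_*\|q\|_{\Lambda^*}^2\le\langle Z^{1/2}q,q\rangle\le C_*\|q\|_{\Lambda^*}^2,\qquad q\in L^2(\Sigma).$$

The operator $P=I-Z$ does not increase the middle expression. Since $L^2(\Sigma)$ is dense in $\Lambda^*$, the powers of $P$ are uniformly bounded on $\Lambda^*$. By the spectral theorem, $P^nq\to0$ for $q\in L^2(\Sigma)$. By density, $P^nq\to0$ in $\Lambda^*$ for every $q\in\Lambda^*$.

The $H^1(\Omega_i)$ norm of an error is equivalent to the $\Lambda^*$ norm of its flux. Together with (3.7), this proves the following strengthening of [9, Corollary 3.7].

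**Theorem 3.3.** *In the setting of this subsection, let $\delta>0$ and let $u_1^0\in V_1$ satisfy $-\Delta u_1^0=f$. Then the iterates converge to $u$ in $H^1(\Omega_1)\times H^1(\Omega_2)$, and their errors in that space are bounded by $C_*\|u_1^0-u\|_{H^1(\Omega_1)}$.* $\square$

## 4. Algorithms for the discrete problem

Let $\Omega$ and the subdomains be Lipschitz polytopes. Take a conforming, shape regular, quasi-uniform simplicial mesh of size $h$ that resolves the partition. Let $V^h\subset H_0^1(\Omega)$ be the Lagrange space of degree $r\ge1$, with nodal basis $\varphi_z$, and let $u^h$ be the Galerkin solution of (1.1). From now on, all constants may also depend on $r$ and the mesh regularity bounds, but not on $h$.

### 4.1. The discrete iteration

Let $V_i^h=V^h|_{\Omega_i}$. Let $Y_i^h$ be the space of discontinuous piecewise polynomials of degree $r$ on the mesh faces of $\Sigma_i$. A pair in $V_i^h\times Y_i^h$ is admissible if (2.5) holds for all $v\in V_i^h$. This defines $G_i^h$ and $G^h$. The functional, the norms, and the algorithm are unchanged. In particular, subdomains exchange data only across common faces.

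Step 2 amounts to one sparse linear system. Put $b_i(v,v')=\delta(v,v')_{\Sigma_i}+\kappa(\nabla_\tau v,\nabla_\tau v')_{\Sigma_i}$. Find $u_i,\theta\in V_i^h$ such that, for all $v\in V_i^h$,

$$a_i(u_i,v)+(\theta,v)_{\Sigma_i}=(f,v)_{\Omega_i}+(\tilde g,v)_{\Sigma_i},\qquad a_i(\theta,v)=b_i(u_i-\lambda,v), \tag{4.1}$$

and set $g_i=\tilde g-\theta$. This is the discrete form of [9, (3.24)] with a surface stiffness matrix added.

For zero data, testing (4.1) with $\theta$ and $u_i$, respectively, gives $\|\theta\|_{\Sigma_i}^2+b_i(u_i,u_i)=0$. Both traces vanish, and then so do $u_i$ and $\theta$. Thus (4.1) is uniquely solvable. Its solution minimizes (3.1), because every $(w,q)\in G_i^h$ satisfies

$$b_i(u_i-\lambda,w)+(g_i-\tilde g,q)_{\Sigma_i}=a_i(\theta,w)-(\theta,q)_{\Sigma_i}=0.$$

Relations (2.6), (3.2), and (3.3) hold on $G^h$ with the same proofs. The kernel $\mathcal K=\{x\in G^h:J(x)=0\}$ may now be nontrivial. By (2.4) and (2.6), its elements have the form $(0,g)$.

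### 4.2. Comparison with the continuous problem

The first lemma is the standard equilibration of nodal residuals; compare [1, 12].

**Lemma 4.1.** *Suppose that numbers $m_i(z)$ are given for the nodes $z\in\Sigma_i$, and that $\sum_{i:\,z\in\Sigma_i}m_i(z)=0$ for each $z$. Then there are $q_i\in Y_i^h$ with*

$$[q]=0,\qquad (q_i,\varphi_z)_{\Sigma_i}=m_i(z),\qquad \sum_i\|q_i\|_{\Sigma_i}^2\le Ch^{1-d}\sum_{i,z}m_i(z)^2.$$

*Proof.* Fix $z$. Form a graph on the indices $i$ with $z\in\Sigma_i$ by joining $i$ and $j$ when $\Gamma_{ij}$ contains a mesh face through $z$. This graph has bounded size. It is connected, because $z\in\Omega$ and so the elements containing $z$ are linked through faces containing $z$.

On a spanning tree, choose $t_{ij}=-t_{ji}$ with $\sum_jt_{ij}=m_i(z)$. Then $|t_{ij}|\le\sum_l|m_l(z)|$. For each tree edge, choose one corresponding face. Let $\psi$ be the polynomial of degree $r$ on that face whose integral against $\varphi_z$ is one and whose integrals against the other basis functions are zero. Its squared $L^2$ norm is at most $Ch^{1-d}$.

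Add $t_{ij}\psi$ to $q_i$ and $t_{ji}\psi$ to $q_j$. Summing over tree edges and nodes gives the result, since each face is used a bounded number of times. $\square$

The residuals $m_i(z)=a_i(u^h,\varphi_z)-(f,\varphi_z)_{\Omega_i}$ satisfy the hypothesis. Hence $u^h$ is the first component of an admissible tuple $x^{*,h}$ with $J(x^{*,h})=0$. We measure discrete errors from this tuple.

**Lemma 4.2.** *Let $\kappa>0$ and $x\in G^h$. There exist $\hat x\in G$, with the same three jumps as $x$, and $k\in\mathcal K$ such that*

$$|x-k|_\nabla\le C|\hat x|_\nabla.$$

*Proof.* Write $x=(w^h,g)$. Define $w\in w^h+H_0^1(\Omega)$ by

$$a(w,v)=([g],v)_\Sigma\qquad\forall v\in H_0^1(\Omega).$$

Each $w_i$ is harmonic. By Lemma 2.1 and (R1), $\hat x=(w_i,\partial_{\nu_i}w_i)_i$ belongs to $G$, and its flux jump is $[g]$. Its other two jumps agree with those of $x$ because $\eta=w-w^h$ lies in $W\cap H_0^1(\Omega)$.

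We use Veeser's theorem [25]: for $\eta\in H_0^1(\Omega)$,

$$\inf_{v\in V^h}\|\nabla(\eta-v)\|_\Omega^2\le C\sum_K\inf_{v\in\mathbb P_r}\|\nabla(\eta-v)\|_K^2,$$

where $K$ runs over the elements. Since $a(\eta,v)=0$ for $v\in V^h$, the left side equals $\|\nabla\eta\|_\Omega^2$. Since $w^h|_K\in\mathbb P_r$, we may replace $\eta$ by $w$ on the right. Choosing $v$ affine, with gradient equal to the mean of $\nabla w$ on $K$, bounds each term by $Ch|\nabla w|_{1/2,K}^2$. By (2.7),

$$\|\nabla\eta\|_\Omega^2\le Ch|\hat x|_\nabla^2. \tag{4.2}$$

As $h\le H$, it follows that $H^{-1}E(w^h)\le C|\hat x|_\nabla^2$.

Let $\omega_i$ be the union of the elements of $\Omega_i$ that meet $\partial\Omega_i$. A point at distance $t$ from $\partial\Omega_i$ lies in the nontangential approach regions of a set of boundary points of measure at least $ct^{d-1}$. Fubini's theorem thus gives $\|\nabla w\|_{\omega_i}^2\le Ch\|\mathcal N(\nabla w_i)\|_{\partial\Omega_i}^2$. With (2.7) and (4.2), we obtain

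$$h^{-1}\sum_i\|\nabla w_i^h\|_{\omega_i}^2\le C|\hat x|_\nabla^2. \tag{4.3}$$

The inverse trace inequality now bounds $\sum_i\|\nabla_\tau w_i^h\|_{\Sigma_i}^2$ by $C|\hat x|_\nabla^2$.

It remains to bound the fluxes. Put $\bar g_i=g_i-[g]/2$, so that $[\bar g]=0$. The numbers

$$m_i(z)=(\bar g_i,\varphi_z)_{\Sigma_i}=a_i(w_i^h,\varphi_z)-\tfrac12([g],\varphi_z)_{\Sigma_i}$$

satisfy the hypothesis of Lemma 4.1. Let $q$ be given by that lemma. Since $\|\nabla\varphi_z\|_\Omega^2\le Ch^{d-2}$ and $\|\varphi_z\|_\Sigma^2\le Ch^{d-1}$, estimate (4.3) yields

$$\sum_i\|q_i\|_{\Sigma_i}^2\le C\Big(h^{-1}\sum_i\|\nabla w_i^h\|_{\omega_i}^2+\|[g]\|_\Sigma^2\Big)\le C|\hat x|_\nabla^2.$$

The function $\bar g_i-q_i$ is orthogonal to the traces of $V_i^h$, and $[\bar g-q]=0$. Hence $k=(0,\bar g-q)\in\mathcal K$. The element $x-k=(w^h,q+[g]/2)$ satisfies the required bound. $\square$

### 4.3. Mesh independent convergence

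Let $\kappa>0$ and $x=(w^h,g)\in G^h$. Lemma 4.2 and (3.6) give

$$|x-k|_\nabla^2\le C_*J(\hat x)=C_*J(x).$$

Using (2.4) and (2.1), we conclude that $\|w^h\|_1^2+\|x-k\|^2\le C_*J(x)$. So (3.4) holds on $G^h$ with $\gamma$ independent of $h$, and (3.5) gives the following theorem.

**Theorem 4.3.** *Fix the partition and $\delta,\kappa>0$. Under the mesh assumptions of this section, there is $\varrho\in(0,1)$, independent of $h$, such that the discrete sequential algorithm satisfies*

$$J(x^n)\le\varrho^nJ(x^0),\qquad \|u^n-u^h\|_1^2\le C_*\varrho^nJ(x^0)$$

*for every admissible $x^0$.* $\square$

## 5. Parallel and two-level algorithms

### 5.1. The parallel iteration

The following extends [9, (5.2)–(5.5)], with equal weights, to $N$ subdomains.

**Parallel algorithm.** Choose an admissible $x^0$. For $n=0,1,\dots$:

*Step 1.* For each $i$, set $\lambda=(u_i^n+u_j^n)/2$ and $\tilde g=(g_i^n-g_j^n)/2$ on each $\Gamma_{ij}$.

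*Step 2.* Minimize (3.1) on all subdomains simultaneously.

The optimality conditions give $e^{n+1}=\frac12e^n-\frac12(L+L^*)e^n=(I-\frac12A)e^n$. Since $A\le2I$, the choice $M=2I$ satisfies (3.2). All arguments based on (3.2) therefore carry over.

**Theorem 5.1.** *Theorems 3.1, 3.2, and 4.3 hold for the parallel algorithm under the same hypotheses.* $\square$

### 5.2. A coarse correction

From here on, $\delta=H^{-2}$ and $\kappa=1$. Choose a point in each $\Omega_i$, and let $B_i$ and $B_i'$ be the balls about it of radii $2H$ and $4H$. The balls $B_i'$ have bounded overlap, and each meets a bounded number of subdomains. Call $i$ *interior* if $B_i\subset\Omega$.

Take $\chi_i\in C_c^\infty(B_i)$ with $0\le\chi_i\le1$, $\chi_i=1$ on $\Omega_i$, and $|\nabla^m\chi_i|\le CH^{-m}$ for $m=1,2$. The functions $\pi_i=\chi_i/\sum_j\chi_j$ form a partition of unity on $\Omega$. We use two coarse spaces, each of dimension at most $N$:

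$$V_H=\operatorname{span}\{\pi_i:i\text{ interior}\}\subset H_0^1(\Omega),$$

$$G_0=\{(c_i,0)_i:\ c_i\in\mathbb R,\ c_i=0\text{ unless }i\text{ is interior}\}.$$

The space $G_0$ is contained in both $G$ and $G^h$. We replace $J$ by

$$J_H(x)=J(x)+H^{-1}\|\nabla\psi_H\|_\Omega^2,$$

where $\psi_H\in V_H$ solves $(\nabla\psi_H,\nabla v)_\Omega=([g],v)_\Sigma$ for all $v\in V_H$. This quadratic functional depends only on the jumps. We denote its bilinear form by $J_H(\cdot,\cdot)$.

In the discrete case, read $G^h$ and $G_i^h$ for $G$ and $G_i$ below. In the continuous case, let $\mathcal K=\{0\}$.

**Two-level algorithm.** Choose an admissible $x^0$. For $n=0,1,\dots$:

*Step 1.* Find $\xi_0\in G_0$ and $\xi_i\in G_i$, $i=1,\dots,N$, such that

$$J_H(\xi_0,y)=-J_H(x^n,y)\quad\forall y\in G_0,\qquad (\xi_i,y)=-J_H(x^n,y)\quad\forall y\in G_i.$$

*Step 2.* Put $\xi=\sum_{i=0}^N\xi_i$ and $x^{n+1}=x^n+t\xi$, where $t$ minimizes $J_H(x^n+t\xi)$.

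Once $\psi_H$ has been computed for $x^n$, the problems in Step 1 are independent. The problem for $\xi_i$, $i\ge1$, is (3.1) with $f=0$, $\lambda=u_j^n-u_i^n$, and $\tilde g=-[g^n]-H^{-1}\psi_H$. To use (4.1), replace this $\tilde g$ by its $L^2$ projection onto $Y_i^h$.

### 5.3. Uniform estimates

**Lemma 5.2.** *For each $w\in V$ there are constants $c_i$, equal to zero unless $i$ is interior, such that*

$$\sum_i\|w-c_i\|_{B_i}^2\le C\big(H^2E(w)+H\|[w]\|_\Sigma^2\big).$$

*Proof.* Let $\bar w_i$ be the mean of $w$ over $B_i'$. The Nečas inequality on a ball [13, Chapter I] states that

$$\|w-\bar w_i\|_{B_i'}\le C\sup_{0\ne\phi\in H_0^1(B_i')^d}\frac{(w,\operatorname{div}\phi)_{B_i'}}{\|\nabla\phi\|_{B_i'}}.$$

By (2.2), (2.1), and the Friedrichs inequality for $\phi$, the right side is at most

$$C\big(H\|\nabla_bw\|_{B_i'}+H^{1/2}\|[w]\|_{\Sigma\cap B_i'}\big).$$

For interior $i$, take $c_i=\bar w_i$. Otherwise, $B_i'$ contains a ball of radius $2H$ centered on $\Gamma$, so $w$ vanishes on a fixed fraction of $B_i'$. Then $\|w\|_{B_i'}\le C\|w-\bar w_i\|_{B_i'}$, and we may take $c_i=0$. Squaring and summing proves the lemma. $\square$

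**Lemma 5.3.** *In both the continuous and discrete cases, every $x=(w,g)\in G$ satisfies*

$$cH^{-1}E(w)\le J_H(x)\le C\|x\|^2. \tag{5.1}$$

*Moreover, $x=k+x_0+y$ with $k\in\mathcal K$, $x_0\in G_0$, and*

$$J_H(x_0)+\|y\|^2\le CJ_H(x). \tag{5.2}$$

*Proof.* We begin with the upper bound in (5.1). For interior $i$, testing (2.5) with $1$ gives $(g_i,1)_{\Sigma_i}=0$. Let $c_i'$ be the constants of Lemma 5.2 for $\psi_H$. By that lemma and (2.1),

$$\|\nabla\psi_H\|_\Omega^2=\sum_i(g_i,\psi_H-c_i')_{\Sigma_i}\le CH^{1/2}\|x\|\,\|\nabla\psi_H\|_\Omega.$$

Together with $J(x)\le2\|x\|^2$, this proves the bound.

Next consider the continuous case, and put $Q^2=J(x)+H^{-1}E(w)$. Since $\|[w]\|_\Sigma^2\le H^2J(x)$, Lemma 5.2 gives constants $c_i$ with

$$\sum_i\|w-c_i\|_{B_i}^2\le CH^3Q^2. \tag{5.3}$$

The function $U=\chi_i(w-c_i)$ belongs to $W$. Integration by parts shows that it satisfies the equation of Lemma 2.1 with

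$$\mu=\chi_i[g]+[w]\,\partial_\nu\chi_i,\qquad F=-2\nabla\chi_i\cdot\nabla_bw-(w-c_i)\Delta\chi_i.$$

These data are supported in $B_i$, so only a bounded number of terms contribute to $\Theta$. We have

$$\rho_0\le C\big(|[g]|+|[\nabla_\tau w]|+H^{-1}|[w]|\big),\qquad \|F\|_{L^p}\le CH^{1/2}\|F\|_{B_i},$$

where the second bound is Hölder's inequality. Since $\nabla U=\nabla w_i$ in $\Omega_i$, Lemma 2.1 and (5.3) give $\sum_i|\nabla w_i|_{1/2,\Omega_i}^2\le CQ^2$. By (2.7),

$$|x|_\nabla\le CQ. \tag{5.4}$$

To estimate $Q$, let $v=\sum_ic_i\pi_i\in V_H$. In $\Omega$ we have $w-v=\sum_i\pi_i(w-c_i)$ and $\nabla v=\sum_i(c_i-w)\nabla\pi_i$. Hence (5.3) and (2.1) imply

$$\|\nabla v\|_\Omega^2\le CHQ^2,\qquad \sum_i\|w_i-v\|_{\Sigma_i}^2\le CH^2Q^2.$$

The identity in (2.6), together with (5.4), now gives

$$E(w)=(\nabla\psi_H,\nabla v)_\Omega+\sum_{i<j}\big\{([g],w_i-v)_{\Gamma_{ij}}-(g_j,[w])_{\Gamma_{ij}}\big\}\le CHJ_H(x)^{1/2}Q.$$

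Also $J(x)\le J_H(x)^{1/2}Q$. Therefore $Q^2\le CJ_H(x)^{1/2}Q$, and (5.4) yields

$$|x-k|_\nabla^2\le CJ_H(x) \tag{5.5}$$

with $k=0$.

In the discrete case, apply (5.5) to the element $\hat x$ of Lemma 4.2. Since $J_H(\hat x)=J_H(x)$, we obtain (5.5) for $x$ with some $k\in\mathcal K$. In both cases, (5.5) contains the lower bound in (5.1).

Finally, in either case, let $x_0=(c_i,0)_i$, where the $c_i$ are the constants of Lemma 5.2 for $w$. Put $y=x-k-x_0$. By (2.1), Lemma 5.2, and (5.5),

$$\|y\|^2\le|x-k|_\nabla^2+H^{-2}\sum_i\|w_i-c_i\|_{\Sigma_i}^2\le C\big(|x-k|_\nabla^2+J(x)\big)\le CJ_H(x).$$

As $k$ has no jumps, $J_H(x_0)\le2J_H(x)+2J_H(y)\le CJ_H(x)$. $\square$

### 5.4. Convergence of the two-level algorithm

We finish with the usual argument for additive subspace corrections [24]. Let $e$ be the error at step $n$, and put

$$\Xi^2=J_H(\xi_0)+\sum_{i=1}^N\|\xi_i\|^2=-J_H(e,\xi).$$

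Decompose $e=k+x_0+y$ as in Lemma 5.3. Step 1 and (5.2) give

$$J_H(e)=-J_H(\xi_0,x_0)-\sum_{i=1}^N(\xi_i,y_i)\le C\,\Xi\,J_H(e)^{1/2}.$$

Thus $\Xi^2\ge cJ_H(e)$. On the other hand, (5.1) gives $J_H(\xi)\le C\,\Xi^2$. If $J_H(e)=0$, the iteration is stationary. Otherwise, the line search reduces $J_H$ by

$$\Xi^4/J_H(\xi)\ge c\,\Xi^2\ge cJ_H(e).$$

With the lower bound in (5.1), this proves our last theorem.

**Theorem 5.4.** *Let $\delta=H^{-2}$ and $\kappa=1$. There are $\varrho\in(0,1)$ and $C$, depending only on $\Omega$ and the shape constant, such that the two-level algorithm satisfies*

$$J_H(x^n)\le\varrho^nJ_H(x^0),\qquad \|\nabla_b(u^n-u)\|_\Omega^2\le CH\varrho^nJ_H(x^0)$$

*for every admissible $x^0$. Under the mesh assumptions of section 4, the same holds for the discrete algorithm with $u^h$ in place of $u$. The constants then depend also on $r$ and the mesh regularity bounds, but not on $h$, $H$, or $N$.* $\square$

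## 6. Scope and conclusions

For the continuous Poisson problem on any Lipschitz partition, the sequential and parallel algorithms for (1.2) converge geometrically from all admissible initial guesses if and only if $\kappa>0$. The additional term costs one surface stiffness matrix in each subdomain problem. As in Du's $L^2$ algorithm, that problem couples two scalar fields.

The proofs of geometric convergence use the piecewise $H^{3/2}$ regularity in Lemma 2.1. This regularity can fail when diffusion coefficients jump at a cross point, and we make no claim for that case. Graded meshes and the dependence on the polynomial degree are also not covered.
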